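# A Quasi-Polynomial Approximation Scheme for Min-Max Server Utilization in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the queueing model of Barros and Frenk, calls from demand points in the plane are assigned at random to $m$ mobile servers with fixed bases. We let the bases be chosen as well. For every fixed $\epsilon>0$, we show that the least possible maximum utilization can be approximated within a factor $1+\epsilon$, with at most $m$ servers, in quasi-polynomial time. More generally, we treat location problems with divisible demands and site-dependent capacities and costs in any metric of fixed doubling dimension, provided that the service time increases at most linearly with distance. The optimal cost is then attained with capacities exceeded by at most a factor $1+\epsilon$. The growth condition is sharp among powers of the distance. For service time $d^q$ with $q>1$ and given candidate sites in the plane, approximation within some constant larger than one is NP-hard.

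**Key Words.** Stochastic queue location, minimum-load facility location, random assignment policies, approximation schemes, doubling metrics.

## 1. Introduction

Let $(V,d)$ be a metric space with $n\ge2$ points in which every ball can be covered by $2^D$ balls of half its radius. We take the *doubling dimension* $D$ to be a positive integer. Each $j\in V$ generates calls at rate $\lambda_j\ge0$. Each $i\in V$ has a finite menu of pairs, consisting of a nonnegative capacity and a nonnegative cost.

A *design* selects one pair $(b_i,c_i)$ from every menu. An *allocation* for this design is a matrix $f\ge0$ with $\sum_i f_{ij}=\lambda_j$ for all $j$ and with $f_{ij}=0$ whenever $b_i=0$. If a call served over distance $t$ takes time $g(t)$, we are led to the problem

$$
\text{(P)}\qquad \min\Big\{\sum_i c_i \;\Big|\; \sum_j f_{ij}\,g(d(i,j))\le b_i\ \text{ for every } i\in V\Big\},
$$

where the minimum is over designs and allocations. The left side of the $i$th constraint is the *load* of $i$, and $\vartheta(\mathrm P)$ denotes the optimal value. Our algorithm requires the following assumption.

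(A) The function $g\ge0$ is nondecreasing on $[0,\infty)$, and $g(t)/t$ is positive and nonincreasing on $(0,\infty)$.

The main example is $g(t)=\tau+2t$, a common on-scene time plus a round trip.

Problem (P) arises from the allocation model in Section 4 of Barros and Frenk (Ref. 1). There, each facility is an M/G/1 queue, and its average workload is a ratio whose denominator is one minus its utilization. Positivity of these denominators is a constraint, and the Dinkelbach-type algorithm must start from a policy satisfying it. For fixed facilities, such a policy is found by linear programming. When the locations are also to be chosen, one faces (P).

With indivisible demands, minimizing the largest load of $m$ facilities is known as min-max star cover or minimum-load facility location. Constant factors are available if extra facilities are allowed (Refs. 2–4). Without extra facilities, Ahmadian et al. (Ref. 5) gave approximation schemes on lines and, in quasi-polynomial time, on trees. They also showed that the problem is APX-hard in the plane. Euclidean approximation schemes with running time exponential in $m$ are given in Ref. 6. The best published polynomial-time factor is $O(m)$, even in the plane (Refs. 6 and 7). That bound also applies to divisible demands, for which we know of no better published one in the plane.

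We show that the random policies of Ref. 1 change the picture. Under (A), for fixed $D$ and $\epsilon$, Theorem 3.1 finds in quasi-polynomial time a design of cost at most $\vartheta(\mathrm P)$ with loads at most $(1+\epsilon)b_i$. No bound on the spread of the distances, rates, or capacities is needed. Theorem 4.1 shows that no such scheme exists for $g(t)=t^q$, $q>1$, even in the plane, unless NP has quasi-polynomial algorithms. Section 5 applies both results to the queueing model.

The dynamic program follows the portal method of Refs. 8–10. Letting it search over decompositions that depend on the solution is an idea of Ref. 11, and the choice of a light strip goes back to the shifting technique (Ref. 12). These methods control the *total* error caused by a decomposition, while here the error must be small at *every* facility. The new ingredient, given in Section 2, is to cut along minimum cuts with respect to the installed capacity. The matching maximum flow supplies long paths of capacity leading away from the cut. Since $\sum 1/t$ diverges, a small fraction of this capacity absorbs all the short shipments that were cut.

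## 2. Harmonic Rerouting

We first fix some notation. Balls $B(x,r)$ are closed. A set *separates* two points if it contains exactly one of them. By repeated halving, for $t\ge1$,

$$
\text{a ball of radius } ts \text{ contains at most } (4t)^D \text{ points with mutual distances } >s. \tag{1}
$$

Put $\kappa:=32^D$, which is this bound for $t=8$. For rational $0<\epsilon\le1$, let

$$
M:=\lceil e^{88\kappa^2/\epsilon}\rceil,\qquad H:=\sum_{t=1}^M \frac1t\ge\frac{88\kappa^2}{\epsilon},
$$

$$
h:=\lceil\log_2 n\rceil,\qquad K:=10\kappa^2h^2,\qquad N:=K(8M+14).
$$

Define scales $s_\ell:=s_0N^\ell$, where $s_1$ is one fifth of the smallest positive distance. Let $L$ be the first index with $s_L\ge\operatorname{diam}V$. Let $Y_\ell$ be an $s_\ell$-net, that is, a maximal subset of $V$ with mutual distances greater than $s_\ell$. The set $Y_L$ is a single point.

A ball $B(v,r)$ is *$\ell$-safe* if $|d(v,x)-r|>s_\ell/(4n)$ for all $x\in V$. For given $v$, the unsafe radii have measure at most $s_\ell/2$. Since $N^h\ge8n$,

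$$
\text{if } \ell'>\ell+h,\text{ no } \ell'\text{-safe ball separates two points at distance}\le4s_{\ell+1}. \tag{2}
$$

For $0\le\ell<L$ and $z\in Y_{\ell+1}$, a *patch* of level $\ell$ with center $z$ is a union $U$ of $\ell$-safe balls, with distinct centers in $Y_\ell$, such that

$$
B(z,s_{\ell+1})\subseteq U\subseteq B(z,2s_{\ell+1}).
$$

By (1), a patch consists of at most $(8N)^D$ balls.

Each level will use spare capacity in certain strips, and we must ensure that enough is left for the higher levels. For $\ell<L$ and $v\in Y_\ell$, fix an $\ell$-safe *test ball* $T_v$ with center $v$ and radius in $[3s_\ell,4s_\ell]$. For $z\in Y_{\ell+1}$ and $t=0,\dots,K-1$, put

$$
a:=s_{\ell+1}+\big(5+t(8M+14)\big)s_\ell,\qquad a':=a+(8M+4)s_\ell .
$$

The $K$ sets $\{x\mid a-4s_\ell<d(z,x)\le a'+4s_\ell\}$ are the *strips* of level $\ell$ around $z$. We write $b(A):=\sum_{i\in A}b_i$.

**Lemma 2.1.** For every $b\ge0$, one strip can be chosen for each $\ell<L$ and $z\in Y_{\ell+1}$ such that the following holds. If $T$ is a test ball of any level, then the points of $T$ that lie in no chosen strip of a lower level have total capacity at least $b(T)/2$.

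**Proof.** Call $x$ *active* at level $\ell$ if $|B(x,s_{\ell+2})|\ge2|B(x,s_\ell)|$. Considering even and odd levels separately, we see that each point is active at no more than $2h$ levels.

Fix $\ell$ and $z$. Let $Z:=B(z,2s_{\ell+1})$, and let $Z^\circ$ be the set of its points that are active at level $\ell$. If the $K$ strips are widened by $s_\ell$ on both sides, they remain disjoint subsets of $Z$. At most one widened strip contains more than half of the points of $Z$, and we discard the corresponding strip. For $x$ in any other strip,

$$
|B(x,s_\ell)|\le|Z|/2,\qquad Z\subseteq B(x,s_{\ell+2}).
$$

Hence the remaining strips are disjoint subsets of $Z^\circ$.

By (1), at most $\kappa$ test balls of each level above $\ell$ meet $Z$. By (2), a test ball of level above $\ell+h$ contains either all of $Z$ or none of it. The test balls of levels above $\ell$ therefore have at most $\kappa h+1$ different nonempty intersections with $Z$. For each intersection $T\cap Z$, fewer than $4\kappa h$ of the remaining strips $S$ violate

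$$
b(S\cap T)\le b(Z^\circ\cap T)/(4\kappa h). \tag{3}
$$

As $K-1>4\kappa h(\kappa h+1)$, some remaining strip satisfies (3) for all these $T$. Choose it.

Now fix a test ball $T$, and add (3) over all lower levels and all centers. A point belongs to $Z^\circ$ for at most $2h$ levels and at most $\kappa$ centers per level. The sum is thus at most $b(T)/2$. □

Suppose that a patch is given for every $\ell<L$ and $z\in Y_{\ell+1}$. Define $d^*(i,j)$ as the maximum of $d(i,j)$ and of all $s_\ell$ such that a patch of level $\ell$ separates $i$ and $j$. The next theorem says that, for suitable patches, replacing $d$ by $d^*$ is almost free at every site.

**Theorem 2.1.** Assume (A), and consider a design that has an allocation with loads at most $b_i$. Then there exist patches, and an allocation $f^*$ for the same design, such that

$$
\sum_j f^*_{ij}\,g(d^*(i,j))\le(1+\epsilon)b_i,\qquad\text{for every } i\in V .
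$$

**Proof.** Choose strips by Lemma 2.1. A site is *fresh* at level $\ell$ if it lies in no chosen strip of a lower level.

We represent an allocation by a finite list of *shipments*. A shipment $e$ assigns a rate $f_e$ from a demand point $j$ to a site $i$, and it has a *nominal length* $t_e\ge d(i,j)$. The nominal load of a site is the sum of $f_e\,g(t_e)$ over its shipments. Initially, $t_e=d(i,j)$.

The levels are processed upward. Before level $\ell$, the following properties hold:

(a) the nominal load of $i$ is at most $b_i$ if $i$ is fresh, and at most $(1+\epsilon)b_i$ otherwise;

(b) a shipment separated by a patch of level $\ell'<\ell$ has $t_e\ge s_{\ell'}$.

Once all levels have been processed, (a) and (b) give the theorem. To process level $\ell$, write $s:=s_\ell$ and $\beta_v:=b(T_v)$ for $v\in Y_\ell$. Call a shipment *short* if $t_e<s$.

*Choice of balls.* For $v\in Y_\ell$, draw $r$ uniformly from the safe radii in $[s,2s]$, which have measure at least $s/2$. By (A), the ball $B(v,r)$ separates a short shipment with probability at most

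$$
2t_e/s\le 2g(t_e)/g(s).
$$

Moreover, both ends of such a shipment lie within $3s$ of $v$, so its site is in $T_v$. Nominal loads are at most $2b_i$ by (a). Hence there is an $\ell$-safe ball $B_v$, with center $v$ and radius in $[s,2s]$, such that

$$
\text{the short shipments separated by } B_v \text{ have total rate at most } 4\beta_v/g(s). \tag{4}
$$

*Choice of patches.* Join two points of $Y_\ell$ by an edge if their distance is at most $4s$. Fix $z\in Y_{\ell+1}$, and let $a,a'$ be the parameters of its chosen strip. Call $v\in Y_\ell$ *inner* if $d(z,v)\le a$, *outer* if $d(z,v)>a'$, and *middle* otherwise.

Let $C$ be a set of middle vertices that meets every path from an inner to an outer vertex and minimizes $\sum_{v\in C}\beta_v$. Let $I$ be the set of vertices reachable from the inner vertices without meeting $C$, including the inner vertices themselves. Put

$$
U_z:=\bigcup_{v\in I\cup C}B_v .
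$$

The set $I\cup C$ contains all inner vertices and no outer vertex, so $U_z$ is a patch.

Suppose that a short shipment has one end $x\in B_v$, with $v\in I\cup C$, and its other end $y\notin U_z$. Choose $v'\in Y_\ell$ within distance $s$ of $y$. Then $y\in B_{v'}$, and so $v'\notin I\cup C$. Since $d(v,v')\le4s$, it follows that $v\in C$. Thus every short shipment separated by $U_z$ is separated by $B_v$ for some $v\in C$. We charge each short shipment separated by a patch of this level to one such pair $(z,v)$.

*Rerouting.* Apply the max-flow min-cut theorem with vertex capacities $\beta_v$ on the middle vertices. It gives simple inner-to-outer paths $P$, whose interior vertices are all middle, and weights $\phi_P>0$ with

$$
\sum_{P\ni u}\phi_P\le\beta_u,\qquad\text{for every middle vertex } u. \tag{5}
$$

Equality holds for $u\in C$, and each path meets $C$ exactly once.

Remove the shipments charged to $(z,v)$, and divide their rates among the paths through $v$ in the proportions $\phi_P/\beta_v$. If $\beta_v=0$, there is nothing to divide. By (4), a path $P$ receives total rate at most $4\phi_P/g(s)$.

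Since $a'-a=(8M+4)s$, the path has at least $2M+1$ interior vertices. We can therefore walk along it from $v$, in one of the two directions, through $M$ further interior vertices $u_1,\dots,u_M$. Send the fraction $1/(tH)$ of the rate received by $P$ to the fresh sites of $T_{u_t}$, in proportion to their capacities. These fractions sum to one. By Lemma 2.1, the fresh capacity in $T_{u_t}$ is at least $\beta_{u_t}/2$, which is positive by (5).

The demand points concerned lie within $3s$ of $v$, so the new shipments have length at most $3s+4ts+4s$. Give them nominal length $11ts$. By (A), the nominal load that $P$ adds in $T_{u_t}$ is at most

$$
\frac{4\phi_P}{g(s)}\cdot\frac{g(11ts)}{tH}\le\frac{44\phi_P}{H}. \tag{6}
$$

By (5) and (6), a given pair $(z,u)$ adds at most $88b_i/H$ to each fresh site $i\in T_u$. A site lies in at most $\kappa$ test balls and at most $\kappa$ chosen strips of this level. Its total increase is thus at most

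$$
88\kappa^2b_i/H\le\epsilon b_i .
$$

Every receiving site was fresh and lies in a chosen strip of level $\ell$, so it is never fresh again. This preserves (a). All separated short shipments were removed, and the new shipments have nominal length at least $s$. This preserves (b). □

The theorem does not change the design. This is why the algorithm below needs no extra facilities.

## 3. Dynamic Programming Algorithm

We assume that the data are rational, with total encoding length $\Lambda$. We also assume that, for any fixed $\epsilon$, rational estimates $\hat g(t)\in[g(t),(1+\epsilon)g(t)]$ can be computed in polynomial time. Note that $L=O(\Lambda)$.

Consider any system of patches, and order each net $Y_{\ell+1}$. The *cell* of $z$ is its patch minus the earlier patches of the same level. The cells of one level partition $V$. A *cluster* of level $\ell$ is a nonempty intersection of one cell from each of the levels $\ell,\dots,L-1$.

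A cluster of level $\ell$ has diameter at most $4s_{\ell+1}$. The clusters of level $0$ are singletons, and the only cluster of level $L-1$ is $V$. Points in different clusters of level $\ell$ satisfy $d^*(i,j)\ge s_\ell$.

**Lemma 3.1.** For fixed $D$, one can enumerate in time $n^{O(hN^D)}$ a family $\mathscr X$ of subsets of $V$ that contains every cluster of every system of patches. Each cluster of level $\ell+1$ is a union of at most $(20N)^D$ clusters of level $\ell$.

**Proof.** By (2), a cell of level $\ell$ is not split by any patch of level above $\ell+h$. Hence a cluster is an intersection of at most $h+1$ cells. By (1), a cell is a patch minus at most $\kappa$ other patches. Each patch is a union of at most $(8N)^D$ balls, and $V$ has at most $n^2$ different balls. Enumerating all such expressions gives $\mathscr X$.

The patches of level $\ell$ that meet a given cluster of level $\ell+1$ have their centers in a ball of radius $5Ns_{\ell+1}$. The second claim follows from (1). □

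Next, we introduce portals. Let $Q_0:=V$, and let $Q_{\ell+1}$ be an $\epsilon s_{\ell+1}$-net of $Q_\ell$. Let $\pi_0$ be the identity, and let $\pi_{\ell+1}(x)$ be the point of $Q_{\ell+1}$ nearest to $\pi_\ell(x)$, with ties broken in a fixed order. Then $d(x,\pi_\ell(x))\le2\epsilon s_\ell$. For $u,u'\in Q_\ell$, put

$$
\gamma_\ell(u,u'):=\hat g\big(d(u,u')+4\epsilon s_\ell\big).
$$

By (A), if $u=\pi_\ell(j)$ and $u'=\pi_\ell(i)$, then

$$
g(d(i,j))\le\gamma_\ell(u,u')\le(1+\epsilon)(1+8\epsilon)\,g\big(\max\{d(i,j),s_\ell\}\big). \tag{7}
$$

Define

$$
\theta:=(1+\epsilon)^2(1+8\epsilon),\qquad \omega:=1+\epsilon/L,\qquad \Theta:=\theta\omega^{2L}\le e^{12\epsilon}.
$$

Let $\mathscr G$ consist of $0$ and the integer powers of $\omega$ in $[2^{-p},2^p]$. Here $p$ is a sufficiently large polynomial in $\Lambda$, specified in the proof below. The set $\mathscr G$ has polynomial size.

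A *state* of level $\ell$ is a triple $(X,\alpha,\sigma)$. The set $X\in\mathscr X$ has diameter at most $4s_{\ell+1}$, and $\alpha,\sigma$ are vectors indexed by $\pi_\ell(X)$ with entries in $\mathscr G$. By (1), each vector has at most $(20N/\epsilon)^D$ entries.

A design on $X$ *realizes* the state if part of the demand of $X$ can be allocated within $X$, under the capacities $\Theta b_i$, so that the following holds for each portal $u$. The points of $X$ with portal $u$ have total unallocated rate at most $\alpha_u$ and total unused capacity at least $\sigma_u$.

Consider states $(X_t,\alpha^t,\sigma^t)$ of level $\ell$ whose sets partition $X$, with their vectors extended by zeros. They *merge* into the state $(X,\alpha,\sigma)$ of level $\ell+1$ if the following linear system has a nonnegative solution $(\varphi,\alpha',\sigma')$:

$$
\begin{aligned}
\alpha'_u+\sum_{u'}\varphi_{uu'}&\ge\sum_t\alpha^t_u, &
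\sigma'_u+\sum_{u'}\gamma_\ell(u',u)\varphi_{u'u}&\le\sum_t\sigma^t_u,\\
\sum_{u:\,\pi_{\ell+1}(u)=w}\alpha'_u&\le\alpha_w, &
\sum_{u:\,\pi_{\ell+1}(u)=w}\sigma'_u&\ge\sigma_w .
\end{aligned} \tag{8}
$$

Here $u,u'$ range over $\pi_\ell(X)$ and $w$ ranges over $\pi_{\ell+1}(X)$.

**Location Algorithm**

Step 1. For each state $(\{v\},\alpha,\sigma)$ of level $0$, store the cheapest menu entry of $v$, if there is one, that satisfies either

- $b_v=0$, $\alpha\ge\lambda_v$, and $\sigma=0$; or
- $b_v>0$ and $(\lambda_v-\alpha)^+\hat g(0)+\sigma\le\Theta b_v$.

Step 2. For $\ell=0,\dots,L-2$ and each state of level $\ell+1$, examine all collections of at most $(20N)^D$ states of level $\ell$ that have stored designs and merge into it. Store the cheapest resulting union of designs.

Step 3. Take the design stored for $(V,0,0)$ at level $L-1$, and report failure if there is none. By linear programming, compute an allocation with $\sum_j f_{ij}\hat g(d(i,j))\le(1+\epsilon)\Theta b_i$ for every $i$.

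**Theorem 3.1.** Fix $D$ and $\epsilon>0$, and assume (A). There is a deterministic algorithm with running time $2^{O(\log^{4D+2}\Lambda)}$ that either reports failure or returns a design and an allocation with loads at most $(1+\epsilon)b_i$. If (P) is feasible, it returns a design of cost at most $\vartheta(\mathrm P)$.

**Proof.** We prove the statement with $e^{13\epsilon}$ in place of $1+\epsilon$, which suffices after rescaling $\epsilon$.

We first check by induction that every stored design realizes its state. This is clear at level $0$. In a merge, send the unallocated rate from portal $u$ to portal $u'$ according to $\varphi_{uu'}$, scaling down if less rate is present. Spread it over the sites with portal $u'$ in proportion to their unused capacities. By the first inequality of (7), each unit uses at most $\gamma_\ell(u,u')$ units of capacity. System (8) then shows that the new state is realized. In particular, the linear program in Step 3 is feasible whenever a design is stored for $(V,0,0)$.

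Now let (P) be feasible, and apply Theorem 2.1 to an optimal design. For $i\ne j$, let $\ell$ be the highest level at which $i$ and $j$ lie in different clusters, and put

$$
k_{ij}:=\gamma_\ell(\pi_\ell(j),\pi_\ell(i)),\qquad k_{ii}:=\hat g(0).
$$

By (7), the polytope of allocations satisfying $\sum_j k_{ij}f_{ij}\le\theta b_i$ for all $i$ is nonempty. Let $f$ be one of its vertices. For a cluster $X$ of level $\ell$ and $u\in\pi_\ell(X)$, define

$$
\alpha^*_u:=\sum_{\substack{j\in X\\ \pi_\ell(j)=u}}\ \sum_{i\notin X}f_{ij},\qquad
\sigma^*_u:=\sum_{\substack{i\in X\\ \pi_\ell(i)=u}}\ \sum_{j\notin X}k_{ij}f_{ij}.
$$

These numbers have polynomial encoding length. We can therefore choose $p$ so that $\omega^\ell\alpha^*_u$ can be rounded up, and $\omega^{2L-\ell}\sigma^*_u$ rounded down, to elements of $\mathscr G$ within a factor $\omega$. This assigns to $X$ a state with

$$
\omega^\ell\alpha^*\le\alpha\le\omega^{\ell+1}\alpha^*,\qquad
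\omega^{2L-\ell-1}\sigma^*\le\sigma\le\omega^{2L-\ell}\sigma^*. \tag{9}
$$

At level $0$, the optimal menu entry passes the test of Step 1, because $\Theta=\theta\omega^{2L}$.

Consider a cluster $X$ of level $\ell+1$ and its children. We construct a solution of (8) as follows:

- $\varphi_{uu'}$ is $\omega^{\ell+1}$ times the rate that $f$ sends from portal $u$ to portal $u'$ between different children;
- $\alpha'_u$ is $\omega^{\ell+1}$ times the rate that points of $X$ with portal $u$ send out of $X$;
- $\sigma'_u$ is $\omega^{2L-\ell-1}$ times the load, measured by $k$, that sites of $X$ with portal $u$ receive from outside $X$.

The first line of (8) follows from (9) for the children and from $\ell+1\le2L-\ell-1$. The second line follows from (9) for $X$.

By induction, the design stored for the state assigned to any cluster costs no more than the optimal design restricted to that cluster. The state assigned to $V$ is $(V,0,0)$, and this gives the bound on the cost.

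Finally, each level has $2^{O(hN^D\log\Lambda)}$ states, and a merge involves $O(N^D)$ of them. Since $N=O(h^2)$ and $h=O(\log\Lambda)$, the running time is as stated. □

## 4. Superlinear Service Times

The proof of Theorem 2.1 depends on the divergence of $\sum 1/t$. For $g(t)=t^q$ with $q>1$, the corresponding series converges. We show that the approximation scheme then ceases to exist, under the usual complexity assumption. The construction uses wires of the kind familiar from planar covering problems (Ref. 13), and the gap comes from a dual bound.

Two known results are needed.

- Exact cover by 3-sets is NP-complete when each element lies in at most three sets and the incidence graph is planar (Ref. 14).
- A planar bipartite graph of maximum degree three can be drawn in polynomial time in a grid of polynomial size, with edges represented by internally disjoint lattice paths, and with its two vertex classes at even and odd lattice points respectively (Ref. 15).

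**Theorem 4.1.** Let $g(t)=t^q$ for a fixed $q>1$, or let $g(t)=(t+t^2)/2$. There exists $\eta>0$ with the following property. Given candidate sites and demand points in $\mathbb Z^2$, with Euclidean distances and rates $1$ or $2$, and given an integer $m$, it is NP-hard to distinguish between these cases:

(i) some $m$ sites admit an allocation with all loads at most $3$;

(ii) no set of at most $m$ sites admits an allocation with all loads at most $3(1+\eta)$.

**Proof.** For the second function, put $q:=2$. With $R:=\max\{20,2q\}$, we have in both cases

$$
g(1)=1,\qquad (1+1/R)^q\le2,\qquad g(t)\ge2(1+t/R)^q\quad\text{for } t\ge\sqrt5. \tag{10}
$$

Take a planar exact cover instance whose number of elements is divisible by three. Draw its incidence graph with the sets at even points, and magnify the drawing by a large odd integer $E$. Every path has odd length. If the length is $3$ modulo $4$, add a detour of height one and width two in the middle of one segment. All lengths are now $1$ modulo $4$.

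The even lattice points of the drawing are the sites, and the odd ones are the demand points. A site and a demand point are at distance $1$ if they are consecutive on a path. Otherwise, they are at distance at least $\sqrt5$.

Give the original elements rate $1$. Along each path, starting at the set, give the demand points the rates $1,2,1,\dots,2,1$, ending at the element. Every site is then adjacent to total rate $3$. Let $m$ be one third of the total rate.

Consider a set of sites that is adjacent to every demand point exactly once. It must alternate along each path. The last site of a path is therefore chosen if and only if the first one is. Such sets thus correspond to exact covers of the original instance. If an exact cover exists, we obtain (i).

We also need a growth bound. For $1\le r\le E/2$, a disk of radius $r$ contains $O(r)$ points of the drawing. The whole drawing has at most $E$ times a polynomial number of points. As $q>1$, a polynomially large $E$ ensures that

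$$
\sum_{i\text{ a site}}(1+\|i-z\|/R)^{-q}\le C_q\qquad\text{for every point } z, \tag{11}
$$

where $C_q$ depends only on $q$.

Suppose now that there is no exact cover, and let $S$ be a set of at most $m$ sites. Let $\nu_j$ be the number of sites of $S$ adjacent to $j$. Let $Z:=\{j\mid\nu_j=0\}$, and let $\Omega$ be the total rate of $Z$. Since $\sum_j\lambda_j\nu_j=3|S|\le\sum_j\lambda_j$, we have

$$
\Omega\ge|Z|\ge1,\qquad \sum_{j\notin Z}\lambda_j(\nu_j-1)\le\Omega. \tag{12}
$$

Introduce the prices

$$
y(x):=(1+\operatorname{dist}(x,Z)/R)^{-q},\qquad w_j:=\min_{i\in S}y(i)\,g(\|i-j\|).
$$

Then $y\le1$, and $y(x)\ge y(x')(1+\|x-x'\|/R)^{-q}$ for all $x,x'$. By (10), a site not adjacent to $j$ contributes at least $2y(j)$ to the minimum, and an adjacent site contributes at most $2y(j)$. Hence $w_j\ge2$ for $j\in Z$. For $j\notin Z$, the number $w_j$ is the smallest price of an adjacent site of $S$. Together with (12), this gives

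$$
3\sum_{i\in S}y(i)\le\sum_{j\notin Z}\lambda_jw_j+\Omega\le\sum_j\lambda_jw_j-\Omega. \tag{13}
$$

If an allocation has all loads at most $3(1+\eta)$, then weighting these loads by the prices yields

$$
\sum_j\lambda_jw_j\le3(1+\eta)\sum_{i\in S}y(i).
$$

From (13), (11), and (12), it follows that

$$
\Omega\le3\eta\sum_{i\in S}y(i)\le3\eta C_q|Z|\le3\eta C_q\Omega .
$$

This is impossible for $\eta:=1/(4C_q)$, and so (ii) holds. □

Assumption (A) holds for $g(t)=t^q$ with $0<q\le1$. Thus, unless NP has quasi-polynomial algorithms, $q=1$ is the exact threshold for quasi-polynomial approximation schemes for the maximum load with given candidate sites in the plane.

## 5. Stochastic Queue Location

We now return to the model of Ref. 1. Demand points $a_j\in\mathbb R^2$ generate independent Poisson streams with rates $\lambda_j>0$. A random policy sends a call from $a_j$ to server $i$ with probability $x_{ij}$. The service time $s_{ij}$ is a common on-scene time $\tau\ge0$ plus twice the Euclidean distance from the base of the server; Ref. 1 takes $\tau=0$. The utilization and the average workload of server $i$ are

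$$
\rho_i=\sum_j\lambda_js_{ij}x_{ij},\qquad
W_i=\frac{\sum_j\lambda_js_{ij}^2x_{ij}}{2(1-\rho_i)},
$$

with $W_i=+\infty$ if $\rho_i\ge1$.

The bases may be either distinct members of a given finite list or arbitrary points of the plane, possibly coinciding. Let $\rho^*$ be the least value of $\max_i\rho_i$ over all choices of at most $m$ bases and all random policies. The system remains stabilizable when all rates are multiplied by a factor below $1/\rho^*$, and for no larger factor.

**Corollary 5.1.** Fix $\epsilon>0$. For rational data, with $m$ given in unary, one can compute in quasi-polynomial time at most $m$ bases and a random policy with $\max_i\rho_i\le(1+\epsilon)\rho^*$.

**Proof.** It suffices to obtain a factor $1+O(\epsilon)$ for small $\epsilon$. We first reduce arbitrary bases to a finite set. The case of one demand point is trivial. Otherwise, let $\delta$ be a rational lower estimate, within a factor two, of the smallest distance between demand points. By projection, the bases may be assumed to lie in the convex hull of the demand points.

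Take as candidates the demand points themselves. In addition, for each $a_j$ and each $r=2^t\epsilon\delta$, $t\ge0$, up to the diameter, take the points of a grid of mesh $\epsilon r$ within distance $3r$ of $a_j$. This set has polynomial size.

A base within $\epsilon\delta$ of a demand point is moved to that point. Any other base is moved to a candidate, by at most $\epsilon$ times its distance to the nearest demand point. No distance from a base to a demand point grows by more than a factor $1+2\epsilon$.

Let $V$ consist of the candidates and the demand points. Round all distances up to multiples of a positive rational that is at most $\epsilon$ times the smallest distance. This gives a rational metric whose doubling dimension is bounded by an absolute constant. Put $g(t):=\tau+2t$.

For a trial value $T$, give each candidate the menu entries $(tT,t)$. Here $t\in\{0,1\}$ for a given list and $t\in\{0,\dots,m\}$ for arbitrary bases. Other points have only the entry $(0,0)$. Servers sharing a base divide its calls equally.

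The optimal utilization on $V$ is zero only if $\tau=0$ and every demand point can have its own base, which is checked directly. Otherwise, its logarithm is polynomially bounded in absolute value. Apply Theorem 3.1 for every power $T$ of $1+\epsilon$ in this range, and keep the smallest $T$ for which the returned cost is at most $m$. □

In particular, suppose that some placement of $m$ servers is stable. Corollary 5.1 then yields a placement and a policy that are stable when all service times are divided by $1+2\epsilon$. This supplies the starting point required by the Dinkelbach-type algorithm of Ref. 1.

The result also covers indivisible demands when each of them is small. Rounding as in Ref. 16 assigns every demand point to a single server and increases each $\rho_i$ by at most $\max_{i,j}\lambda_js_{ij}$. If this maximum is at most $\epsilon\rho^*$, the factor becomes $1+2\epsilon$.

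The workloads themselves behave differently.

**Corollary 5.2.** Let $\tau=0$, and let the bases be distinct members of a given list in the plane. There exists $\eta'>0$ for which it is NP-hard to distinguish between these cases:

(i) $\max_iW_i\le1/2$ is attainable with $m$ servers of unit speed;

(ii) it is not attainable with at most $m$ servers of speed $1+\eta'$.

**Proof.** The inequality $W_i\le1/2$ is equivalent to

$$
\sum_j\lambda_j(s_{ij}+s_{ij}^2)x_{ij}\le1 .
$$

Take the instances of Theorem 4.1 for $g(t)=(t+t^2)/2$. Halve all coordinates, so that a round trip has the length of the original distance, and divide all rates by $6$. At unit speed, the displayed inequality says that the original load is at most $3$. Increasing the speed to $1+\eta'$ divides its left side by at most $(1+\eta')^2$. It is therefore enough to take $(1+\eta')^2\le1+\eta$. □

We close with the limitations of the method. The constants in Theorem 3.1 are very large, so the result concerns approximability and is not a practical procedure. Whether the quasi-polynomial running time can be made polynomial remains open.
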